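# Instance-Optimal Regret for Branching Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the branching experts game, an adversary enlarges the pool of experts by cloning. Gofer, Cesa-Bianchi, Gentile and Mansour bounded the regret by a quantity whose main term is $\sqrt{L_T^*\log\Pi}$, where $L_T^*$ is the loss of the best expert and $\Pi$ is the product of the degrees along its branch. This is tight for the worst trees, but it can be polynomially too large for others. We determine the optimal regret for every branch, up to absolute constants. It is the value $G$ of an explicit concave program that depends on when the branch splits, on its losses between splits, and on the sizes of the subtrees along it. A single algorithm without parameters has regret $O(G)$ against every expert at every time. Conversely, for every branch, regret $\Omega(G)$ can be forced without increasing its degrees, its losses or the size of the pool. We also obtain sharper bounds for few leading experts and for clustered experts.

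**Keywords:** Regret Minimization, Branching Experts, Instance Optimality.

## 1. Introduction

In prediction with expert advice, a learner repeatedly picks a distribution $\boldsymbol p_t$ over experts, observes their losses $\ell_{i,t}\in[0,1]$, and pays $\widehat\ell_t=\boldsymbol p_t\cdot\boldsymbol\ell_t$. Its regret $R_T=\widehat L_T-L_T^*$ is the excess of its total loss over that of the best expert. With $N$ fixed experts, Hedge (Freund and Schapire, 1997) has regret $O(\log N+\sqrt{L_T^*\log N})$.

Gofer et al. (2013) introduced a version of this game in which experts split over time and form a tree. Their main result, Theorem 3, shows that a suitably tuned algorithm $\mathrm{Hed}_C$ satisfies

$$R_T=O\Big(d_T+\mathcal A+\log\Pi+\sqrt{L_T^*\log\Pi}\Big).\tag{1}$$

Here $\Pi$ is the product of the degrees along the branch of the best expert, $\mathcal A$ is the total cloning error on that branch, and $d_T$ counts the rounds with a split anywhere in the tree. They showed that the last term is necessary on a comb-shaped tree with evenly spaced splits.

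When the splits are not evenly spaced, (1) can be far from optimal. Consider a game that starts with two experts. In each of the rounds $2,\dots,s$, where $s=\lceil\sqrt T\rceil$, the first expert produces one clone, and every descendant of the second expert splits in two. There are no later splits. Suppose that the first expert is best and that its loss is of order $T$. Then (1) is of order $T^{3/4}$. Since the pool has more than $2^{s-1}$ experts, so is the bound of Hedge, whether it is restarted after the last split or told the tree in advance. Our algorithm has regret $O(\sqrt{T\log T})$ in this game.

In general, we attach a number $G$ to every branch and prove the following.

- One algorithm, with no tuning, has regret $O(G)$ against every expert, plus the net cloning error of its branch (Theorem 4). This always implies (1), and removes the term $d_T$.
- For every branch, $G$ is, up to constants, the minimax regret over a class of games that are no more complex than that branch, even if the learner is told the class (Theorem 10).
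- Hence the same algorithm is minimax optimal, up to a constant, under every choice of round-by-round limits on the degrees and on the pool size, together with any limit on $L_T^*$ (Corollary 11).

None of these statements hides a logarithmic or iterated logarithmic factor. The absolute constants are large and have not been optimized. We consider full information only.

## 2. Branching experts and the profile of a branch

At time $0$ there is one expert. Each round $t=1,2,\dots$ proceeds as follows.

1. The adversary replaces each expert $i$ by a finite set $C(i,t)$, made of $i$ and possibly some new clones. Each clone $i'$ comes with a past loss $L_{i',t-1}$, which is zero if $t=1$. The pool now has $N_t$ experts.
2. The learner picks a distribution $\boldsymbol p_t$ on the pool.
3. The losses $\ell_{i,t}\in[0,1]$ are revealed, the learner pays $\widehat\ell_t$, and $L_{i,t}=L_{i,t-1}+\ell_{i,t}$.

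Cloning is *perfect* if every clone starts with the cumulative loss of its parent. Throughout, $\log$ is the base 2 logarithm, and $x(S)=\sum_{j\in S}x_j$ for any vector $x$.

Fix a time $T$ and an expert $i$. Its *branch* is the sequence $i_0,\dots,i_T=i$ with $i_t\in C(i_{t-1},t)$. The *net cloning error* of the branch is

$$\Delta=\sum_{t=1}^T\ell_{i_t,t}-L_{i,T}=\sum_{t=2}^T\big(L_{i_{t-1},t-1}-L_{i_t,t-1}\big).$$

It vanishes under perfect cloning. In general it cannot be avoided: if all experts receive the same loss in each round, every learner has regret exactly $\Delta$ against $i$.

Let $t_1<\dots<t_d$ be the rounds in which the branch splits, that is, in which $|C(i_{t-1},t)|\ge2$. Put $t_0=0$ and $t_{d+1}=T+1$. Before round $t_1$ there is only one expert, so no regret accrues. For $1\le j\le d$, *stage* $j$ consists of the rounds $t_j,\dots,t_{j+1}-1$. We write $\tau_j$ for its length and $\lambda_j$ for the sum of $\ell_{i_t,t}$ over its rounds.

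For $0\le j<k\le d$, let $N(j,k)$ be the number of experts of round $t_k$ whose ancestor in round $t_j$ is $i_{t_j}$. Thus $N(k-1,k)$ is the degree of the $k$-th split, and $N(0,k)=N_{t_k}$. Since experts never disappear,

$$N(j,l)-1\ \ge\ \big(N(j,k)-1\big)+\big(N(k,l)-1\big)\qquad(j<k<l).\tag{2}$$

In particular $N(j,k)\ge k-j+1$, and $N(j,k)$ grows when the interval $[j,k]$ is enlarged. The *profile* $\pi$ of the branch consists of $T$ and the numbers $t_j$, $\lambda_j$ and $N(j,k)$.

For a set of stages $S=\{j_1<\dots<j_m\}$, put $j_0=0$, call the pairs $(j_{r-1},j_r)$ the *hops* of $S$, and let

$$c(S)=\sum_{r=1}^m\log N(j_{r-1},j_r).$$

This is the number of bits needed to name the experts of the branch in the stages of $S$, each given the one before. Call $x\in[0,\infty)^d$ *feasible* if $x(S)\le c(S)$ for every $S$. The complexity of the profile is

$$G=G(\pi)=\max_{x\text{ feasible}}\ \sum_{j=1}^d\phi_j(x_j),\qquad \phi_j(y)=\min\Big\{\tau_j,\ y+\sqrt{\lambda_jy}\Big\}.\tag{3}$$

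One may think of $x_j$ as the number of bits about the best expert that the adversary discloses in stage $j$, and of $\phi_j(x_j)$ as the regret it gets in return.

Each $\phi_j$ is nondecreasing and concave, with $\phi_j(0)=0$. Every hop costs at least 1, so the all-ones vector is feasible. As $\tau_j\ge\max\{1,\lambda_j\}$, this gives

$$G\ge d\qquad\text{and}\qquad G\ge\frac12\sum_{j=1}^d\big(1+\sqrt{\lambda_j}\big).\tag{4}$$

Upper estimates come from grouping the stages. All proofs not given in the text are in Appendix A.

**Lemma 1** *For every partition of the stages into sets $S_1,\dots,S_q$, which need not be intervals,*

$$G\le\sum_{r=1}^q\min\Big\{\tau(S_r),\ c(S_r)+\sqrt{\lambda(S_r)\,c(S_r)}\Big\}.$$

*Moreover, any $m$ non-overlapping hops inside $[0,k]$ have total cost at most $m\log\big(1+(N(0,k)-1)/m\big)$.*

In the example of the introduction, $c(\{1,d\})=\log(2s)$ and the other stages have total length less than $s$. Hence $G=O(\sqrt{T\log T})$.

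## 3. Related work

The closest work is Gofer et al. (2013), to whom the model and both applications of Section 5 are due. Their Claim 13 shows that $\mathrm{Hed}_C$ can be much worse than Hedge when all splits come early, and they suggest aggregating the two algorithms. In the example above, the bounds of both are of order $T^{3/4}$. Wu et al. (2021) give one algorithm for branching experts that handles both adversarial and stochastic losses, with worst-case tight bounds. Our aim is a tight bound for each profile.

Other methods pay for the size of the whole pool. Cohen and Mannor (2017) restart Hedge whenever the pool grows, so that a phase of length $\tau$ with $N$ experts costs $O(\sqrt{\tau\log N})$. AdaNormalHedge (Luo and Schapire, 2015), run with one sleeping expert for each node of the tree, gives a bound of order $\sum_j\big(\log N_{t_j}+\sqrt{\lambda_j\log N_{t_j}}\big)$, up to $\log\log$ terms. This is the estimate of Lemma 1 for the partition into singletons, while (1) corresponds to the partition with a single part.

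Our algorithm uses several known ideas. Its multiplicative update is that of Prod (Cesa-Bianchi et al., 2007), in the form with several learning rates due to Gaillard et al. (2014). Priors on learning rates appear in Chernov and Vovk (2010) and Koolen and van Erven (2015). Markov priors on the times at which a sleeping expert is awake were used by Koolen et al. (2012), and by Mourtada and Maillard (2017) for growing pools with exp-concave losses. We use a Markov prior that moves from a node to any of its descendants, at a price set by the descendant's rank within that node's subtree.

Our adversary builds on the halving construction in Lemma 10 of Gofer et al. (2013). The new step is to schedule the splits and halvings so that they attain (3), up to a constant, within the given pool sizes. For trees in which all experts split alike, (3) resembles the ground state formula of Derrida's generalized random energy model (see Bovier and Kurkova, 2004). We use no result from that theory.

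## 4. Adapting Prod to the branching setup

We represent experts by *nodes*. The initial expert is the root $v_0$. When an expert $i$ splits, its node is *closed*, and a child node is *opened* for each member of $C(i,t)$, including $i$. The open nodes are thus the current experts.

The basic algorithm has an integer parameter $A\ge0$ and uses the learning rates $\eta_a=2^{-a-3}$ for the *levels* $a=0,\dots,A$. At each level, a node $v\ne v_0$ holds a *stake* $w(v,a)$, which is updated with the losses, and a *reserve* $b(v,a)$, which is not. Its *balance* is $z(v,a)=w(v,a)+b(v,a)$. The root has $z(v_0,a)=\mathbb I\{a=A\}$. Balances of closed nodes never change. Every node $u$ also has a counter $n_u$, initially zero.

> **Algorithm $\mathrm{Prod}_C(A)$**
>
> Follow the only expert until the first split. From then on, in each round $t$:
>
> 1. Close the nodes that split, and open their children one at a time. To open $v$, add 1 to $n_u$ for every proper ancestor $u$ of $v$, and set
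> $$w(v,a)=b(v,a)=\frac16\sum_{u}\frac1{n_u(n_u+1)}\sum_{a'=0}^A2^{-|a-a'|}z(u,a'),$$
> where the outer sum is over these ancestors.
> 2. Give each open node $v$ probability proportional to $\sum_a\eta_aw(v,a)$.
> 3. For each open $v$ and each $a$, multiply $w(v,a)$ by $1+\eta_a(\widehat\ell_t-\ell_{v,t})$.

A new node inherits from all of its ancestors, whereas in $\mathrm{Hed}_C$ it inherits only from its parent. This lets the analysis skip any set of stages. For a fixed branch, let

$$P_j(a)=\prod_{t\text{ in stage }j}\big(1+\eta_a(\widehat\ell_t-\ell_{i_t,t})\big).$$

**Lemma 2** *Let $a_0=A$, and let $a_1,\dots,a_d$ be arbitrary levels. For every set $S$ of stages,*

$$\sum_{j\in S}\log\big(1+P_j(a_j)\big)\le6c(S)+\sum_{\text{hops }(j,k)\text{ of }S}|a_k-a_j|.$$

From these inequalities we build a feasible vector out of the regrets of the individual stages. The difficulty is the last sum, which is the price of changing the learning rate. We control it by comparing the levels with a smoothed version of the sequence $1+\sqrt{\lambda_j}$.

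**Lemma 3** *If $2^A\ge1+\sqrt{\lambda_j}$ for all $j$, then $\mathrm{Prod}_C(A)$ satisfies*

$$\sum_{t=1}^T(\widehat\ell_t-\ell_{i_t,t})\le678\,G+2^A.$$

It remains to remove the parameter. A fixed prior on $A$ would introduce an iterated logarithm into the bound, so we shift the prior as the loss grows.

> **Algorithm $\mathrm{Prod}_C$**
>
> Starting at the first split, divide time into epochs $g=1,2,\dots$. Epoch $g$ ends with the round in which the learner's loss within that epoch reaches $4^g$.
>
> In epoch $g$, combine the algorithms $\mathrm{Prod}_C(A)$, $A=g+1,\dots,2g$, by a fresh copy of Hedge with learning rate $2^{-g}$ and initial weights $2^{g-A}$.

The algorithms $\mathrm{Prod}_C(A)$ are never restarted. When one is first needed, it is simulated from round 1 on the recorded game. Each uses its own loss as $\widehat\ell_t$ in step 3. The total running time is polynomial in $T$ and $N_T$.

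**Theorem 4** *For every game, every time $T$ and every expert $i$, the algorithm $\mathrm{Prod}_C$ satisfies*

$$\widehat L_T-L_{i,T}\le\Delta+2000\,G,$$

*where $\Delta$ and $G$ refer to the branch of $i$.*

To compare this with (1), take the branch of the best expert. Then $c(\{1,\dots,d\})=\log\Pi\ge d$. Gofer et al. measure the error of a split one round earlier than we do, so $\Delta\le\mathcal A+d$. Finally, $\sum_j\lambda_j\le L_T^*+\Delta$. Lemma 1 with a single part now gives the following.

**Corollary 5** *Without any advance knowledge, $\mathrm{Prod}_C$ has regret $R_T=O\big(\mathcal A+\log\Pi+\sqrt{L_T^*\log\Pi}\big)$.*

## 5. Applications

**Few leading experts.** Consider a fixed finite set of experts and a tolerance $\alpha\ge0$. The *leader set* starts with one expert. At the start of each later round, the best expert so far joins the set if it is ahead of all members by more than $\alpha$. Let $\Lambda$ be the size of the set at time $T$. Corollary 6 of Gofer et al. (2013) gives regret $O\big((\alpha+1)\Lambda(1+\ln L_T^*)+\sqrt{L_T^*\Lambda}\big)$.

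We run $\mathrm{Prod}_C$ on the leader set, presenting each newcomer as a clone of the currently best member. The resulting bound improves when the leaders arrive in bursts.

**Theorem 6** *Suppose that the rounds in which new leaders arrive are covered by $m\ge1$ intervals of total length $B$, unknown to the learner. Then*

$$R_T=O\Big((\alpha+1)\Lambda+\sqrt{B\Lambda}+\sqrt{L_T^*\,m\log(1+\Lambda/m)}\Big).$$

*In particular, $R_T=O\big((\alpha+1)\Lambda+\sqrt{L_T^*\Lambda}\big)$ always holds.*

With a bounded number of bursts, the factor multiplying $\sqrt{L_T^*}$ drops from $\sqrt\Lambda$ to $\sqrt{\log(1+\Lambda)}$.

**Clustered experts.** Suppose that the experts can be divided into $\mathcal N$ groups, within which cumulative losses never differ by more than $\alpha$. Corollary 8 of Gofer et al. (2013) gives regret $O\big(\mathcal N(1+\alpha\mathcal N)(1+\ln L_T^*)+\sqrt{L_T^*\mathcal N}\big)$. Two leaders differ by more than $\alpha$ when the later one arrives, so they lie in different groups. Hence $\Lambda\le\mathcal N$.

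**Corollary 7** *Theorem 6 holds with $\mathcal N$ in place of $\Lambda$. In particular, $R_T=O\big((\alpha+1)\mathcal N+\sqrt{L_T^*\mathcal N}\big)$.*

## 6. Lower bounds

Fix any profile $\pi$ with $d\ge1$. Let $\mathcal C(\pi)$ be the class of $T$-round games with perfect cloning in which the branch of some best expert has the following properties.

- It splits only in rounds among $t_1,\dots,t_d$.
- Its loss in the rounds of stage $j$ is at most $\lambda_j$, for every $j$.
- Its descendant counts $N'(j,k)$, taken at the same rounds $t_j$ and $t_k$, satisfy

$$N'(0,k)\le N(0,k)\qquad\text{and}\qquad N'(j,k)\le(k-j)\,N(j,k).\tag{5}$$

So the degrees on the branch and the pool sizes in the rounds $t_k$ may not exceed those of $\pi$. The other counts have some slack, which at most doubles their logarithms because $k-j\le N(j,k)$.

Our adversary maintains a set of tied candidates for the best expert. It has $2^{H_j}$ of them just after the $j$-th split and $2^{Y_j}$ at the end of stage $j$. Formally, a *schedule* consists of nonnegative integers $H_1,\dots,H_d$ and $Y_0,\dots,Y_d$ such that $Y_0=Y_d=0$, $H_j\ge\max\{Y_{j-1},Y_j\}$, and

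$$2^{H_k-Y_j}\le N(j,k)\quad\text{for all }j<k,\tag{6}$$

$$\sum_{l=1}^k\big(2^{H_l}-1\big)\le N(0,k)-1\quad\text{for all }k.\tag{7}$$

**Lemma 8** *For every schedule there is an oblivious random adversary, all of whose games lie in $\mathcal C(\pi)$, against which every learner has*

$$\mathbb E[R_T]\ge\frac17\sum_{j=1}^d\phi_j(H_j-Y_j).$$

*In these games no expert splits outside the rounds $t_1,\dots,t_d$, and all losses before round $t_1$ are zero.*

Condition (7) is needed because discarded candidates stay in the pool. It is the hard condition to meet, since a comb adds only one expert per split. The next lemma shows that it costs only a constant factor.

**Lemma 9** *For every feasible $x$ there is a schedule with $H_j-Y_j\ge\lfloor x_j/6\rfloor$ for all $j$.*

**Theorem 10** *Let $\pi$ be any profile.*

*(i) There is a distribution on $\mathcal C(\pi)$ under which every learner, even one that knows $\pi$, has $\mathbb E[R_T]\ge G(\pi)/84$.*

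*(ii) $\mathrm{Prod}_C$ has $R_T\le8000\,G(\pi)$ in every game of $\mathcal C(\pi)$.*

The slack in (5) plays no role for classes described by degrees and pool sizes.

**Corollary 11** *Fix $T$ and limits $L\ge0$ and $K_1,\dots,K_T,M_1,\dots,M_T\ge1$, any of which may be infinite. Let $\mathcal F$ be the class of games with perfect cloning in which $L_T^*\le L$, $N_t\le M_t$ for all $t$, and the branch of some best expert has $|C(i_{t-1},t)|\le K_t$ for all $t$. Let $G^*$ be the supremum of $G$ over all such branches. Then the minimax regret on $\mathcal F$ is at least $G^*/84$, and $\mathrm{Prod}_C$, which is not told the limits, has regret at most $2000\,G^*$ on $\mathcal F$.*

## Appendix A. Missing proofs

**Proof of Lemma 1:** By the Cauchy–Schwarz inequality,

$$\sum_{j\in S}\phi_j(x_j)\le\min\Big\{\tau(S),\ x(S)+\sqrt{\lambda(S)x(S)}\Big\}.$$

The first claim follows from $x(S)\le c(S)$. For the second, (2) shows that the numbers $N(\cdot,\cdot)-1$ of the $m$ hops sum to at most $N(0,k)-1$. Now use the concavity of the logarithm. ∎

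**Proof of Lemma 2:** Let $Z(v)=\sum_az(v,a)$ and

$$\Phi=\sum_{v\text{ open}}Z(v)+\sum_{u\text{ closed}}\frac{Z(u)}{n_u+1}.$$

Initially $\Phi=1$. We check that $\Phi$ never increases.

- Closing a node $u$ does not change $\Phi$, because $n_u=0$ at that moment.
- Opening a node $v$ lowers the term of each proper ancestor $u$ by $Z(u)/(n_u(n_u+1))$, with $n_u$ the updated counter. Since $\sum_a2^{-|a-a'|}\le3$, the new term $Z(v)$ is at most the sum of these decreases.
- Step 3 changes $\Phi$ by $\sum_{v\text{ open}}\sum_a\eta_aw(v,a)(\widehat\ell_t-\ell_{v,t})$. This is zero by step 2.

All balances are nonnegative, so every balance of an open node is at most 1.

Let $v_k$ be the node of the branch in stage $k$, and let $z_k$ be the value of $z(v_k,a_k)$ at the end of that stage. Then $z_k\le1$. Put $z_0=z(v_0,A)=1$.

Fix $j<k$ and write $N=N(j,k)$. After the splits of round $t_k$, the subtree of $v_j$ has $N$ leaves, and each of its inner nodes has at least two children. So $n_{v_j}\le2N-2$ when $v_k$ is opened. Since $(2N-2)(2N-1)\le N^3$ for all integers $N\ge2$, keeping a single term in step 1 gives

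$$z_k=b(v_k,a_k)\big(1+P_k(a_k)\big)\ge\frac{2^{-|a_k-a_j|}}{6N^3}\,z_j\,\big(1+P_k(a_k)\big).$$

Multiply these inequalities over the hops of $S$, use $6N^3\le N^6$, and take logarithms. ∎

**Proof of Lemma 3:** Let $Q_j$ be the sum of $\widehat\ell_t-\ell_{i_t,t}$ over stage $j$. We must bound $\sum_jQ_j$.

*Smoothing.* Put $s_0=2^A$ and $s_j=1+\sqrt{\lambda_j}$ for $j\ge1$. For $0\le j\le d$, define

$$\sigma_j=\max_{0\le k\le d}\frac{s_k}{(1+|j-k|)^2}.$$

Then $1\le s_j\le\sigma_j\le2^A$ and $\sigma_0=2^A$. Since $1+|l-j|\le(1+|l-k|)(1+|k-j|)$ for all indices, we have, for $j<k$,

$$|\log\sigma_k-\log\sigma_j|\le2\log(1+k-j)\le2\log N(j,k).\tag{8}$$

Call stage $j$ *heavy* if $Q_j\ge\sigma_j$, and *light* otherwise. Replacing the maximum by a sum and using (4),

$$\sum_{j\text{ light}}Q_j\le\sum_{j=1}^d\sigma_j\le s_0+3\sum_{k=1}^ds_k\le2^A+6G.\tag{9}$$

*Choice of levels.* For a light stage, let $f_j=0$ and $a_j=\lfloor\log\sigma_j\rfloor$. For a heavy stage, let

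$$\rho_j=1+\lambda_j/Q_j,\qquad f_j=Q_j/\rho_j,\qquad a_j=\lceil\log\rho_j\rceil.$$

In a heavy stage $Q_j\ge\sigma_j\ge s_j$, so $1\le\rho_j\le s_j\le\sigma_j$. It follows that $f_j\ge1$ and $\sigma_j/f_j\le\rho_j\le\sigma_j$. In both cases $0\le a_j\le A$. Put $a_0=A$.

Let $\delta_j=|a_j-\log\sigma_j|$. Then $\delta_0=0$, $\delta_j\le1$ for light stages, and $\delta_j\le1+\log f_j$ for heavy stages. The function $2\log f-f/32$ is largest at $f=64/\ln2$, where it is below 11. So $2\delta_j\le13+f_j/32$ for every stage.

Each element of a set $S$ lies in at most two hops, and $|S|\le c(S)$. Together with (8), this gives

$$\sum_{\text{hops }(j,k)\text{ of }S}|a_k-a_j|\le2c(S)+2\delta(S)\le15c(S)+f(S)/32.\tag{10}$$

*Growth in a heavy stage.* Write $\eta=\eta_{a_j}$ and $r_t=\widehat\ell_t-\ell_{i_t,t}$. We have $1/16<\eta\rho_j\le1/8$ and $r_t^2\le|r_t|\le r_t+2\ell_{i_t,t}$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,

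$$\ln P_j(a_j)\ge\eta Q_j-\eta^2(Q_j+2\lambda_j)\ge\eta Q_j(1-2\eta\rho_j)\ge\frac3{64}f_j.$$

Hence $\log(1+P_j(a_j))\ge f_j/16$. This holds trivially for light stages as well.

*Conclusion.* Lemma 2 and (10) give $f(S)/16\le21c(S)+f(S)/32$ for every $S$. Thus $x=f/672$ is feasible.

In a heavy stage $Q_j^2=f_j(Q_j+\lambda_j)$, which implies $Q_j\le f_j+\sqrt{\lambda_jf_j}$. Also $Q_j\le\tau_j$. Therefore $Q_j\le\phi_j(f_j)\le672\,\phi_j(x_j)$, and the heavy stages contribute at most $672\,G$. Adding (9) completes the proof. ∎

**Proof of Theorem 4:** The case $d=0$ is trivial. Otherwise, let $\widehat L$ be the learner's loss from round $t_1$ on, let $\bar\lambda=\sum_j\lambda_j$, and let $R=\widehat L-\bar\lambda$. Then $\widehat L_T-L_{i,T}=\Delta+R$, and we may assume $R>0$.

Let round $T$ lie in epoch $n$, and set $A=n+1$. We have $\bar\lambda<\widehat L\le\sum_{g\le n}(4^g+1)\le2\cdot4^n$. So $1+\sqrt{\bar\lambda}\le2^A$, and Lemma 3 applies to $\mathrm{Prod}_C(A)$.

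We compare the learner with $\mathrm{Prod}_C(A)$. In the epochs with $2g\le n$, the learner's total loss is at most $2\cdot4^{n/2}=2^A$. In every other epoch $g\le n$, the algorithm $\mathrm{Prod}_C(A)$ is among those being combined.

We use the following bound of Freund and Schapire (1997, Theorem 2). Let Hedge have learning rate $\eta$ and initial weights summing to at most 1. If its loss is $M$, and an expert of initial weight $q$ has loss $M'$, then $(1-e^{-\eta})M\le\eta M'+\ln(1/q)$.

In epoch $g$ we have $\eta=2^{-g}$, $q=2^{g-A}$ and $M\le4^g+1$. Since $1-e^{-\eta}\ge\eta-\eta^2/2$,

$$M-M'\le\frac{\eta M}2+\frac{\ln(1/q)}\eta\le2^g(1+A-g).$$

These terms sum to at most $2^A\sum_{k\ge1}2^{-k}(1+k)=3\cdot2^A$. With Lemma 3, we get $R\le678\,G+5\cdot2^A$.

If $n\ge2$, then $\widehat L\ge4^{n-1}$. So in all cases, using (4),

$$2^A\le4\big(1+\sqrt{\widehat L}\big)\le4\big(1+\sqrt{\bar\lambda}\big)+4\sqrt R\le8G+4\sqrt R.$$

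Thus $R\le718\,G+20\sqrt R\le718\,G+R/2+200$. As $G\ge1$, we conclude that $R\le1836\,G$. ∎

**Proof of Theorem 6:** After the update at the start of a round, the best member of the leader set is within $\alpha$ of the best expert. At the end of the round it is therefore within $\alpha+1$. So each split contributes at most $\alpha+1$ to $\Delta$.

Take the branch of the best member at time $T$. It has at most $\Lambda-1$ splits, so

$$R_T\le(\alpha+1)\Lambda+2000\,G,\qquad\sum_j\lambda_j\le L_T^*+(\alpha+1)\Lambda.$$

For each of the $m$ intervals, put into $S$ the last stage that starts in it, if there is one. By Lemma 1, $c(S)\le\kappa$, where $\kappa=m\log(1+\Lambda/m)\le2\Lambda$.

The remaining stages lie inside the intervals, so their total loss is at most $B$. The cost of the set they form is at most $\Lambda$, by (2) and the inequality $\log N\le N-1$ for integers $N\ge2$. Lemma 1 now yields

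$$G\le3\Lambda+\sqrt{B\Lambda}+\sqrt{\big(L_T^*+(\alpha+1)\Lambda\big)\kappa},$$

which gives the first bound. For the second, cover each arrival by an interval of length one. ∎

**Proof of Lemma 8:** *The construction.* Some experts are *candidates*. The others have loss 1 in every round and never split. At the end of stage $j$, the candidates are labelled by the $2^{Y_j}$ binary strings of length $Y_j$, and they all have the same cumulative loss. The initial expert is a candidate with the empty label, and it has loss 0 before round $t_1$.

In round $t_j$, each candidate splits into $2^{H_j-Y_{j-1}}$ candidates, whose labels extend its own to length $H_j$. During stage $j$, the last $H_j-Y_j$ bits are removed as follows.

A *contest* of length $n$ lasts $n$ rounds. In each of them a fair coin is tossed, and a candidate has loss 1 if its last bit equals the coin, and loss 0 otherwise. Afterwards only the better half remain candidates, with ties broken in favour of bit 0, and the last bit is deleted from their labels.

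Let $E=\min\{H_j-Y_j,\tau_j\}$. If $E\ge1$, play $E$ contests of length $n=\max\{1,\lfloor\lambda_j/E\rfloor\}$. They fit in the stage because $En\le\max\{E,\lambda_j\}\le\tau_j$. Remove any further bits by contests of length 0. In the unused rounds of the stage, candidates have loss 0.

No expert is ever ahead of the candidates at the end of a stage. Since $Y_d=0$, one candidate $i^*$ remains at the end, and it is a best expert.

*Membership in $\mathcal C(\pi)$.* The winners of a contest lose at most $\lfloor n/2\rfloor$ in it. So the branch of $i^*$ loses at most $E\lfloor n/2\rfloor\le\lambda_j$ in stage $j$. Round $t_l$ adds at most $2^{H_l}-1$ experts, so (7) gives the first inequality of (5).

For the second, fix $j<l\le k$, and let $u\in\{j,\dots,l-1\}$ minimize $Y_u$. The first $Y_u$ bits of a label are not touched between the end of stage $j$ and round $t_l$. Hence the candidates of round $t_l$ that descend from the round-$t_j$ ancestor of $i^*$ share these bits. By (6), their number is at most $2^{H_l-Y_u}\le N(u,l)\le N(j,k)$.

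So round $t_l$ adds at most $N(j,k)-1$ descendants of that ancestor. Summing over $l$ gives $N'(j,k)\le1+(k-j)(N(j,k)-1)\le(k-j)N(j,k)$.

*The regret.* In a contest round, the learner's expected loss is at least $1/2$. The winners of a contest lose $n/2-|\xi_1+\dots+\xi_n|/2$, where the $\xi_t$ are independent uniform signs. Khinchine's inequality states that $\mathbb E|\xi_1+\dots+\xi_n|\ge\sqrt{n/2}$ (Cesa-Bianchi and Lugosi, 2006, Lemma A.9). So each contest contributes at least $\sqrt{n/8}$ to the expected regret. The other rounds contribute a nonnegative amount.

Finally, $n\ge(1+\lambda_j/E)/3\ge(1+\sqrt{\lambda_j/E})^2/6$. So a stage with $E\ge1$ contributes at least

$$E\sqrt{n/8}\ge\frac{E+\sqrt{\lambda_jE}}{\sqrt{48}}\ge\frac17\,\phi_j(H_j-Y_j).$$

If $E=0$, the right-hand side is zero. ∎

**Proof of Lemma 9:** For $j=d,d-1,\dots,0$, define

$$y_j=\max\Big\{0,\ \max_{k>j}\big(h_k-\log N(j,k)\big)\Big\},\qquad h_j=y_j+x_j/3\quad(\text{if }j\ge1),$$

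so that $y_d=0$. For a nonempty set $S$, let $\gamma(S)$ be its cost without the first hop. Unrolling the recursion gives

$$h_j=\max\{x(S)/3-\gamma(S):\ \min S=j\}.\tag{11}$$

Since $x$ is feasible, (11) implies $y_0=0$. Since $N(j-1,k)\ge N(j,k)$ for $k>j$, we have $y_{j-1}\le h_j$.

Set $H_j=\lfloor h_j/2\rfloor$ and $Y_j=\lfloor y_j/2\rfloor$. Then $Y_0=Y_d=0$, $H_j\ge Y_{j-1}$ and $H_j-Y_j\ge\lfloor x_j/6\rfloor$. For $j<k$ we have $h_k-y_j\le\log N(j,k)$ and $\log N(j,k)\ge1$. Hence

$$H_k-Y_j\le\big\lceil\tfrac12\log N(j,k)\big\rceil\le\log N(j,k),$$

which is (6).

We prove (7) by a covering argument of the kind used for weak-type maximal inequalities. Fix $k$ and let $n=N(0,k)-1$. For $z\ge1$, let $B_z=\{l\le k:h_l\ge z\}$. We claim that

$$|B_z|\le4n\,2^{-3z}.\tag{12}$$

Take the smallest $l\in B_z$ not yet covered, choose a set $S$ attaining $h_l$ in (11), and cover the interval $[l,\max S]$. Repeat until $B_z$ is covered. This produces sets $S_1,\dots,S_q$ whose intervals are disjoint and start in $[1,k]$. Write $\gamma_r=\gamma(S_r)$, and renumber the sets so that $\gamma_1\ge\dots\ge\gamma_q$. By construction,

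$$x(S_r)\ge3z+3\gamma_r.$$

The interval of $S_r$ has at most $2^{\gamma_r}$ elements. Indeed, if $g_1,g_2,\dots$ are the differences between consecutive elements of $S_r$, then $1+\sum_ig_i\le\prod_i(1+g_i)\le2^{\gamma_r}$.

For $m\le q$, apply feasibility to $S_1\cup\dots\cup S_m$. The hops of this union are the inner hops of the $m$ sets, together with $m$ hops that enter them. The entering hops do not overlap and lie in $[0,k]$. By Lemma 1,

$$\sum_{r\le m}(3z+3\gamma_r)\le\sum_{r\le m}\gamma_r+m\log(1+n/m).$$

Therefore $2^{3z+2\gamma_m}\le1+n/m$. The left side is at least 8, so $n\ge m$ and the right side is at most $2n/m$.

With $\nu=2n\,2^{-3z}$, we have shown that $2^{\gamma_m}\le\sqrt{\nu/m}$ for every $m\le q$. In particular $q\le\nu$. Thus

$$|B_z|\le\sum_{m=1}^q\sqrt{\nu/m}\le2\sqrt{\nu q}\le2\nu,$$

which is (12). Finally, $H_l\ge z$ holds for an integer $z$ exactly when $h_l\ge2z$. So

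$$\sum_{l\le k}\big(2^{H_l}-1\big)=\sum_{z=1}^\infty2^{z-1}|B_{2z}|\le2n\sum_{z=1}^\infty2^{-5z}\le n.\qquad∎$$

**Proof of Theorem 10:** (i) Let $x$ attain the maximum in (3), and let $(H,Y)$ be the schedule of Lemma 9. Then $x_j\le6(H_j-Y_j)+6$. Each $\phi_j$ is nondecreasing and subadditive, so

$$G\le6\sum_j\phi_j(H_j-Y_j)+6\sum_j\phi_j(1).$$

One of the two sums is at least $G/12$. If it is the first, apply Lemma 8 to $(H,Y)$. Otherwise, apply it to $H\equiv1$, $Y\equiv0$, which is a schedule because $N(j,k)\ge k-j+1$.

(ii) This follows from Theorem 4 and Claim 12 below. ∎

**Proof of Corollary 11:** The upper bound is Theorem 4. For the lower bound, let $\pi$ be the profile of a branch as in the statement. It suffices to check that the games produced by Lemma 8 lie in $\mathcal F$.

Their best expert has loss at most $\sum_j\lambda_j\le L$. Its branch has degree at most $N(k-1,k)\le K_{t_k}$ in round $t_k$, and degree 1 in all other rounds. In a round $t$ of stage $k$, the pool has at most $N(0,k)$ experts. This is at most $M_t$, because the original game has at least $N(0,k)$ experts in round $t$. ∎

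## Appendix B. Additional claims

**Claim 12** *Let $\pi'$ be the profile of a branch with the three properties that define $\mathcal C(\pi)$. Then $G(\pi')\le4G(\pi)$.*

**Proof** Primes refer to $\pi'$. Each stage of $\pi'$ is the union of a block $B$ of consecutive stages of $\pi$. It has length $\tau(B)$ and loss at most $\lambda(B)$. Let $x'$ be optimal for $\pi'$. We divide $x'_B$ among the stages of $B$ as follows.

- If $x'_B<\lambda(B)$, let $x_j=x'_B\lambda_j/\lambda(B)$. Then $\sqrt{\lambda_jx_j}\le\lambda_j\le\tau_j$, so $\sum_{j\in B}\phi_j(x_j)\ge\sqrt{\lambda(B)x'_B}$.
- Otherwise, let $x_j=x'_B\tau_j/\tau(B)$. Then $\sum_{j\in B}\phi_j(x_j)\ge\min\{\tau(B),x'_B\}$.

In both cases the sum is at least $\phi'_B(x'_B)/2$. Stages that precede all blocks get $x_j=0$.

Given a set $S$ of stages of $\pi$, let $S'$ be the set of blocks that meet it. For $B\in S'$, let $(j,k)$ be the hop of $S$ that enters $B$. Either $j$ lies in the previous block of $S'$, or it precedes all blocks.

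The branch does not split before the first block, and within a block it splits only in the first round. So the hop of $S'$ into $B$ costs at most $\log N'(j,k)$, which is at most $2\log N(j,k)$ by (5). Different blocks use different hops of $S$. Hence

$$x(S)\le x'(S')\le c'(S')\le2c(S).$$

So $x/2$ is feasible for $\pi$, and $G(\pi)\ge\frac12\sum_j\phi_j(x_j)\ge G(\pi')/4$. ∎
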